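# Fixed-Parameter and Subexponential Algorithms for Optimal Marginalization in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing nodes from a Bayesian network usually forces new edges among the nodes that remain. Yang & Mishra (2025) gave an algorithm that returns all marginalized networks with the fewest edges, subject to the independencies and ancestral relationships of the original. Their algorithm can take factorial time. We compute the same networks with an exponential cost that does not depend on the size $N$ of the network. Let $k$ be the number of edges that an optimal network has beyond those of the maximal ancestral graph. We prove that the optimal networks form at most $2^k$ Markov equivalence classes, that this bound is attained, and that the networks can be listed with polynomial delay after $2^kN^{O(1)}$ time. When at most $s$ nodes are removed, we find an optimal network in time $(k+2)^{O(\sqrt{sk})}N^{O(1)}$. This is subexponential in $k$ whenever $s=o(k/\log^2k)$, although the problem is NP-hard already for $s=1$.

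## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) whose missing edges express conditional independencies. When only some variables matter, it is natural to marginalize out the others and keep a smaller network. The smaller network should assert no false independence, reverse no ancestral relationship, and have as few edges as possible.

The state of the art for this problem is the algorithm of Yang & Mishra (2025). They construct the maximal ancestral graph (MAG) of the marginal, try every topological ordering of each of its bidirected components, and search for acyclic combinations of the results. Their main theorem says that this returns every optimal network. They give no bound on the running time and leave open whether it can be subexponential.

Their search can be very slow on easy inputs. Suppose that one removed node is a parent of $v_1,\dots,v_n$, and that further nodes $a_1,\dots,a_n$ have edges $a_i\to v_j$ for $j\ge i$. The optimal network is unique and has no more edges than the MAG, yet all $n!$ orderings are tried.

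We show that the difficulty is governed by the *excess* $k$, the number of edges that must be added to the MAG. Our first algorithm reduces the search to at most $k$ binary decisions along any branch, which also gives a sharp bound on the number of inequivalent optima (Theorem 4.1). Our second algorithm is subexponential in $k$ when few nodes are removed (Theorem 4.2). Both apply to arbitrary networks, with no restriction on degrees, treewidth or component sizes.

## 2 Background

### 2.1 Definitions

Let $G=(V,E)$ be a DAG, let $S\subseteq V$ be the nodes to remove, and put $O=V\setminus S$ and $N=|V|$. For $v\in O$, we write $an(v)$ and $de(v)$ for the ancestors and descendants of $v$ that lie in $O$, including $v$ itself. A set $A\subseteq O$ is *ancestral* if it contains $an(v)$ for each $v\in A$. An *ordering* is a linear order $\sigma$ of $O$ in which every node follows its proper ancestors. We write $\sigma[v]$ for the set of nodes up to and including $v$.

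A *marginalized network* is a DAG $D$ on $O$ such that:

(i) every d-separation of $D$ holds in $G$;

(ii) if $u\in an(v)\setminus\{v\}$, then $v$ is not an ancestor of $u$ in $D$.

It is *optimal* if its number of edges $\|D\|$ is minimum.

Two DAGs are *Markov equivalent* if they have the same d-separations. This holds exactly when they have the same adjacencies and v-structures (Verma & Pearl, 1990). An edge $u\to v$ is *covered* if the parents of $v$ are $u$ and the parents of $u$. Reversing a covered edge gives a Markov equivalent DAG (Chickering, 1995). We say that $D'$ *dominates* $D$ if a sequence of DAGs leads from $D'$ to $D$ by edge additions and covered edge reversals. In that case $\|D'\|\le\|D\|$, and equality implies Markov equivalence.

In a graph with directed and bidirected edges, a *collider path* is a path on which both edges at each interior node point into that node. A single edge counts as a collider path. A *bidirected connected component* (BCC) is a connected component of the subgraph of bidirected edges.

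### 2.2 Marginalization

We use two standard graphs on $O$. In the MAG $M=M(G)$, two nodes $u,v$ are adjacent if no subset of $O\setminus\{u,v\}$ d-separates them in $G$. It suffices to test the set $(an(u)\cup an(v))\setminus\{u,v\}$, so $M$ is computable in polynomial time. The edge is $u\to v$ if $u\in an(v)$, and $u\leftrightarrow v$ if neither node is an ancestor of the other (Richardson & Spirtes, 2002). The symbol $Pa$ denotes parents in $M$, and $\overline K=K\cup Pa(K)$.

Let $S_0$ be the set of nodes of $S$ with no parent in $S$. For $v\in O$, let $H(v)$ be the set of nodes of $S_0$ that have a directed path to $v$ with interior in $S$. The *latent projection* $L$ has $u\to v$ if $G$ has a directed path from $u$ to $v$ with interior in $S$. It has $u\leftrightarrow v$ if $H(u)\cap H(v)\neq\emptyset$. A pair may carry both edges.

Both $M$ and $L$ have the same ancestor relation on $O$ as $G$. In both, m-separation (the absence of an active path) agrees with d-separation in $G$ (Richardson & Spirtes, 2002; Richardson et al., 2023).

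Every marginalized network contains the adjacencies of $M$, because non-adjacent nodes of a DAG can be separated. Our parameters are

$$k=\min_D\|D\|-\|M\|,\qquad s=|S_0|\le|S|,$$

where $D$ ranges over marginalized networks. An adjacency of $D$ that is absent from $M$ is an *extra edge*.

## 3 Related work

### 3.1 Abstraction within Bayesian networks

Node removal by edge reversals goes back to Shachter (1986) and was applied to abstraction by Yet & Marsh (2014). The sparsest network for a *given* ordering is classical (Verma & Pearl, 1988), and its parent sets are the Markov blankets of Richardson (2003). Yang & Mishra (2025) optimize over orderings. Our Lemma A.1 restates this known material. Heng et al. (2026) study a different reduction, which enlarges the set of retained nodes instead of adding edges.

Zhang & Spirtes (2005) and Tian (2005) determined when a bidirected edge can be made directed without changing the independencies of a MAG. The non-branching step of our first algorithm is modeled on their results, including the extremal choice of edge used by Zhang & Spirtes. Bernstein et al. (2020) associate MAGs with partial orders in a related way.

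### 3.2 Other completion and ordering problems

Two classical NP-hard problems are special cases of ours (Yannakakis, 1981). Chain Completion arises when one removed node is a parent of all nodes on the receiving side of a bipartite network. Trivially Perfect Completion arises when $M$ has only bidirected edges. Both can be solved in time $2^{O(\sqrt k\log k)}N^{O(1)}$ (Fomin & Villanger, 2013; Drange et al., 2015), which for the second problem is better than our bound when $s$ is large. Those algorithms do not handle ancestral constraints within or between components.

Our second algorithm uses dynamic programming over prefixes, as in exact structure learning (Koivisto & Sood, 2004). The idea of bounding the number of cheap prefixes comes from work on semi-complete digraphs (Fomin & Pilipczuk, 2013) and digraphs of bounded independence number (Misra et al., 2018). Albano & Chornomaz (2017) relate the size of a closure system to the pattern that appears in our Lemma A.6.

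Recent preprints report algorithms that are subexponential in the instance size for several ordering and counting problems (arXiv:2612.48266; arXiv:2612.51118). We have not determined whether they apply here. A bound of that kind would be incomparable with ours, whose exponents do not involve $N$.

## 4 Faster optimal marginalization

Each ordering $\sigma$ defines a network $D_\sigma$. The parents of $v$ in $D_\sigma$ are the nodes $w$ before $v$ that are not d-separated from $v$ in $G$ by $\sigma[v]\setminus\{v,w\}$. Every optimal network has this form (Lemma A.1), so we search for good orderings.

Our first algorithm decides the order of one pair at a time. If $u\leftrightarrow v$ in $M$, let $G+uv$ be $G$ with the edge $u\to v$ added. This is a new instance of the same problem, and it records the decision to put $u$ before $v$. The price of the decision is

$$\delta(u,v)=\|M(G+uv)\|-\|M(G)\|.$$

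We branch only when every decision has a positive price.

---

**Algorithm 1** BRANCH$(G,m)$, where $m$ bounds the number of edges

1. Compute $M=M(G)$. If $\|M\|>m$, return $\emptyset$.
2. If $M$ has no bidirected edge, return $\{M\}$.
3. If some ordered pair with $u\leftrightarrow v$ has $\delta(u,v)=0$, choose one minimizing $|an(u)|+|de(v)|$ and return BRANCH$(G+uv,m)$.
4. Otherwise choose any $u\leftrightarrow v$ and return BRANCH$(G+uv,m)\ \cup$ BRANCH$(G+vu,m)$.

---

Our second algorithm builds an ordering from left to right. For an ancestral set $A$, let $\pi(A)$ be the finest partition of $S_0$ in which each nonempty $H(a)$, $a\in A$, lies within one block. For a block $J$, put

$$T_J=\{y\in O:H(y)\cap J\ne\emptyset\},\qquad p_J(y)=Pa(y)\setminus T_J,\qquad R_J(A)=\bigcup_{a\in A\cap T_J}p_J(a).$$

Every node of $T_J$ placed after $A$ will inherit all of $R_J(A)$ as parents.

A node $v\notin A$ is *available* for $A$ if $Pa(v)\subseteq A$. An available node is *free* if either

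- $H(v)=\emptyset$, or
- $\emptyset\neq H(v)\subseteq J$ for a block $J$ of $\pi(A)$, and every node of $p_J(v)\setminus R_J(A)$ is adjacent in $M$ to every node of $T_J\setminus A$.

The set $A$ is *closed* if no node is free for it. CLOSE$(A)$ appends free nodes one at a time until the set is closed.

Finally, let $\Phi(A)$ be the set of pairs $\{x,y\}\not\subseteq A$ that are non-adjacent in $M$ but joined in $M$ by a collider path with interior in $A\cup an(x)\cup an(y)$. These pairs become extra edges in every ordering that starts with $A$. We call $A$ *$q$-light* if $|\Phi(A)|\le q$. All these notions are computable in polynomial time.

---

**Algorithm 2** PREFIXSEARCH$(G,q)$, where $q\ge s$ bounds the excess

1. Start from the state CLOSE$(\emptyset)$.
2. For each $q$-light state $A$ reached and each available $v$, create an arc to CLOSE$(A\cup\{v\})$. Its weight is the total number of parents received by the appended nodes.
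3. If more than $(2q+2)^{8\sqrt{sq}}$ distinct $q$-light states appear, stop and answer "no".
4. Find a shortest path to the state $O$. If it exists and its ordering $\sigma$ has $\|D_\sigma\|\le\|M\|+q$, return $D_\sigma$. Otherwise answer "no".

---

The weights are well defined because the parents of $v$ in $D_\sigma$ depend only on the set $\sigma[v]$.

### 4.1 Proof of the fixed-parameter bound

**Theorem 4.1.** *The optimal networks of an instance with excess $k$ lie in at most $2^k$ Markov equivalence classes, and for every $k$ some instance attains this bound. After $2^kN^{O(1)}$ preprocessing time, all optimal networks can be listed without repetition and with polynomial delay.*

**Proof sketch.** For the pair chosen in line 3, moving $u$ directly in front of $v$ produces a dominating network, so this line loses no optimal class. Both branches of line 4 add an edge to the MAG, which can happen at most $k$ times within the optimal budget. The full proof is in Appendix A.1. $\square$

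The proof gives more. For any $q$, Algorithm 1 finds at most $2^q$ networks that dominate all marginalized networks with at most $q$ extra edges. Within that budget it therefore also minimizes the number of free parameters, which covered reversals preserve (Chickering, 1995) and edge additions cannot decrease.

### 4.2 Proof of the subexponential bound

**Theorem 4.2.** *An optimal network can be found in time $(k+2)^{O(\sqrt{sk})}N^{O(1)}$. All optimal networks can be listed without repetition with this delay. The implied constants are absolute, and $k$ need not be known.*

**Proof sketch.** Placing a free node next never creates an adjacency, so closed light sets suffice as states. Such a set is determined by $\pi(A)$ and some of the sets $R_J(A)$. Comparison with an optimal ordering shows that each of these sets has only $O(k^3)$ possible sizes. For each size, the Sauer–Shelah lemma bounds the number of candidates. The full proof is in Appendix A.2. $\square$

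## 5 Hard instances

The problem remains hard when only one node is removed, and also when all components are small.

**Proposition 5.1.** *(a) Finding an optimal network is NP-hard for $|S|=1$.*

*(b) From a graph with $n$ vertices, $e$ edges and vertex cover number $\tau$, one can construct in polynomial time an instance of size $O(n+e)$ whose BCCs have at most two nodes and whose optimal networks have $6e+2n+\tau$ edges.*

The proof is in Appendix A.3. Part (b) is in the spirit of the hidden-variable reduction of Chickering et al. (2004). Its instances have $s,k=O(n+e)$. A general algorithm running in time $2^{o(k)}N^{O(1)}$ or $2^{o(\sqrt{sk})}N^{O(1)}$ would therefore solve Vertex Cover in time $2^{o(n+e)}$.

### 5.1 Limitations and future work

The bound of $2^k$ classes is unconditionally sharp. For the running times we claim only the reduction above, and not optimality. We do not know whether the logarithm in the exponent of Theorem 4.2 can be removed, or whether its listing can have polynomial delay. We have not optimized the constants or run experiments.

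## 6 Conclusion

Optimal marginalization does not require a search through all orderings. Its exponential cost can be confined to the number of edges that a Bayesian network needs beyond the MAG, and this cost is subexponential when few nodes are removed.

## A Appendix

We use the following result of Verma & Pearl (1988). Suppose each $v\in O$ is given a set of its predecessors in $\sigma$ that d-separates it in $G$ from its other predecessors. Then every d-separation of the DAG with these parent sets holds in $G$.

**Lemma A.1.**

*(a) Nodes $x,y$ are adjacent in $D_\sigma$ if and only if $M$ has a collider path between them whose interior nodes all precede the later of $x,y$.*

*(b) The parent set of $v$ in $D_\sigma$ is $\overline K\setminus\{v\}$, where $K$ may be taken as the BCC of $v$ in either $M[\sigma[v]]$ or $L[\sigma[v]]$. In the second case, $\overline K=K\cup Pa_L(K)$, where $Pa_L$ denotes parents in $L$.*

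*(c) Each $D_\sigma$ is a marginalized network, and each marginalized network contains some $D_\sigma$.*

*(d) Two nodes are adjacent in $M$ if and only if they are adjacent in every $D_\sigma$.*

*(e) If $u\leftrightarrow v$ in $M$, then $u,v$ lie in one BCC of $L[an(u)\cup an(v)]$.*

*Proof.* Let $B=\sigma[v]$. In $M$ or $L$, consider a path from $v$ to $w\in B$ that is active given $B\setminus\{v,w\}$. Each of its nodes is an ancestor of an endpoint or of a conditioned node, so the path lies in $B$. Its interior nodes are then conditioned on and must be colliders. Conversely, every collider path from $v$ to $w$ in $B$ is active. This proves (a).

Since $v$ has no child in $B$, collider paths from $v$ in $B$ reach exactly the other nodes of its BCC and the parents of that BCC. This gives (b), with parents taken in the respective graph. To compare the two kinds of parents, let $K$ be the BCC in $L[B]$ and let $x\in K$. Clearly $Pa_L(x)\subseteq Pa(x)$. Applying the formula for $L$ to an ordering that starts with $an(x)$ gives $Pa(x)\subseteq K\cup Pa_L(K)$.

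For (c), the intersection property of d-separation shows that the parents of $v$ in $D_\sigma$ separate it from its other predecessors. Thus $D_\sigma$ satisfies (i), and it satisfies (ii) because $\sigma$ is an ordering. Conversely, a marginalized network $D$ contains the directed edges of $M$, with their directions by (ii). So any topological order $\sigma$ of $D$ is an ordering. If $w$ precedes $v$ and is not its parent in $D$, then $\sigma[v]\setminus\{v,w\}$ separates them in $D$, and hence in $G$. Therefore $D_\sigma\subseteq D$.

For (d), one direction follows from (c). For the other, given $u,v$, use an ordering that starts with $an(u)\cup an(v)$.

For (e), use an ordering with $\sigma[v]=an(u)\cup an(v)$, and let $K$ be the BCC of $v$ in $L[\sigma[v]]$. By (b) and (d), $u\in\overline K$. As $u$ has no child in $\sigma[v]$, we have $u\in K$. $\square$

**Lemma A.2.** *Let $u\leftrightarrow v$ in $M$. The orderings of $G+uv$ are the orderings of $G$ with $u$ before $v$, and each defines the same $D_\sigma$ in both instances. Consequently, $\delta(u,v)$ is the number of pairs that are extra edges of $D_\sigma$ for all such orderings.*

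*Proof.* Neither of $u,v$ is an ancestor of the other, so $G+uv$ is acyclic and has the stated orderings. Its latent projection is $L$ with $u\to v$ added. If a BCC $K$ of $L[\sigma[y]]$ contains $v$, then $\sigma[y]\supseteq an(u)\cup an(v)$, so $u\in K$ by Lemma A.1(e). Hence the new edge never changes $K\cup Pa_L(K)$. The last statement follows from Lemma A.1(d). $\square$

### A.1 Proof of Theorem 4.1

**Lemma A.3.** *Let $(u,v)$ be chosen in line 3 of Algorithm 1. For every ordering $\sigma$ there is an ordering $\sigma'$ with $u$ before $v$ such that $D_{\sigma'}$ dominates $D_\sigma$.*

*Proof.* Edges and BCCs in this proof are those of $M$ unless stated otherwise. Put $U=an(v)\cup\{u\}$. Since $\delta(u,v)=0$, Lemmas A.1(a) and A.2 give:

(†) Every node joined to $v$ by a collider path with interior in $U$ is adjacent to $v$.

If $x\in an(u)$ and $z\in de(v)$, then any ordering with $u$ before $v$ has $x$ before $z$. So $x\leftrightarrow z$ implies $\delta(x,z)=0$, and the choice of $(u,v)$ gives:

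(‡) The only bidirected edge between $an(u)$ and $de(v)$ is $u\leftrightarrow v$.

**Step 1: the neighborhood of $v$.** Each $x\in Pa(u)$ is adjacent to $v$ by (†). The edge $v\to x$ would make $v$ an ancestor of $u$, and $x\leftrightarrow v$ contradicts (‡). Hence $Pa(u)\subseteq Pa(v)$, and $U$ is ancestral.

Let $C$ be the BCC of $v$ in $M[U]$. It contains $u$. Every node of $\overline C\setminus\{v\}$ lies in $U$ and is adjacent to $v$ by (†), so

$$\overline C\subseteq Pa(v)\cup\{u,v\}.\tag{1}$$

We claim that if $z\notin U$ and $z\leftrightarrow x$ for some $x\in C$, then $z\leftrightarrow v$. By (†), $z$ is adjacent to $v$, and it is not a parent of $v$. The edge $v\to z$ contradicts (‡) if $x=u$. If $x\ne u$, it makes $x$ an ancestor of $z$, contradicting $z\leftrightarrow x$. This proves the claim.

**Step 2: adding $u$ to a prefix.** Let $B$ be ancestral with $v\in B$ and $u\notin B$. Let $K_0$ and $K$ be the BCCs of $v$ in $M[B]$ and $M[B\cup\{u\}]$. By the claim, no bidirected edge of $M[B\cup\{u\}]$ leaves $K_0\cup C$. Together with (1), this gives

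$$K=K_0\cup C,\qquad \overline K=\overline{K_0}\cup\{u\}.\tag{2}$$

**Step 3: moving $u$.** We may assume that $v$ precedes $u$ in $\sigma$. Move $u$ directly before $v$ to obtain $\sigma'$, which is an ordering because $Pa(u)\subseteq Pa(v)$. List, in the order $\sigma$, the nodes $y$ before $u$ whose BCC in $M[\sigma[y]]$ contains $v$. Call them $v=y_1,\dots,y_t$. Let $P_i$ be the parent set of $y_i$ in $D_\sigma$, and let $P_{t+1}$ be that of $u$. The corresponding BCCs are nested, so

$$P_i\cup\{y_i\}\subseteq P_{i+1}\qquad(1\le i\le t).\tag{3}$$

By (2), the parent set of $y_i$ in $D_{\sigma'}$ is $P_i\cup\{u\}$. By (2) with $B=\sigma[v]$, the parent set of $u$ in $D_{\sigma'}$ is contained in $P_1$. Any other node $y$ between $v$ and $u$ lies outside $K_0\cup C$ for $B=\sigma[y]$, so its BCC and its parents are unchanged. The remaining nodes keep their prefixes.

Start from $D_{\sigma'}$. For $i=1,\dots,t$, enlarge the parent set of $u$ to $P_i$, and reverse the edge $u\to y_i$, which is now covered. Finally, enlarge the parent set of $u$ to $P_{t+1}$. By (3), no edge has to be deleted. Each intermediate graph is acyclic, since its edges respect $\sigma$ with $u$ moved directly before or after the current $y_i$. The result is $D_\sigma$. $\square$

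**Lemma A.4.** *For $q\ge0$ and $m=\|M\|+q$, BRANCH$(G,m)$ runs in time $2^qN^{O(1)}$ and returns at most $2^q$ marginalized networks, each with at most $m$ edges. Every marginalized network with at most $m$ edges is dominated by one of them.*

*Proof.* Each recursive call makes another pair of nodes comparable by ancestry, so the depth is at most $N^2$. Line 3 preserves $\|M\|$, and both calls in line 4 increase it. Hence a leaf that returns a network lies below at most $q$ branchings, and any leaf lies below at most $q+1$. This gives the bounds on time and output size.

If $M$ has no bidirected edge, then $D_\sigma=M$ for all $\sigma$. By Lemma A.2, every output is therefore a network $D_\sigma$ of the original instance.

By Lemma A.1(c), it remains to dominate each $D_\sigma$ with $\|D_\sigma\|\le m$. We use induction from the leaves of the recursion. Line 1 does not stop the call, since $\|M\|\le\|D_\sigma\|$. Line 2 returns $D_\sigma$ itself. In line 3, Lemma A.3 supplies a dominating network of $G+uv$. In line 4, $\sigma$ is an ordering of one of the two new instances. $\square$

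*Proof of Theorem 4.1.* Apply Lemma A.4 for $q=0,1,\dots$ until the output is nonempty, which first happens at $q=k$. The outputs are then optimal, and every optimal network is Markov equivalent to one of them. Keep one output per class, by sorting on adjacencies and v-structures.

The optimal networks in the class of an output $D$ are exactly the members that contain the directed edges of $M$. To list them, start from the undirected version of $D$ and orient these edges and the v-structures of $D$. Dor & Tarsi (1992) decide in polynomial time whether a partially directed graph can be fully oriented without a cycle or a new v-structure. Orient the remaining edges one at a time, in both directions. Keep a branch only if it has no v-structure absent from $D$ and passes this test. Every kept branch leads to an output, so the delay is polynomial.

For sharpness, take $k$ disjoint copies of $a\to b\leftarrow h\to c\leftarrow d$ and remove each $h$. The MAG of a copy is $a\to b\leftrightarrow c\leftarrow d$. Each ordering gives it exactly one extra edge: $a\to c$ if $b$ precedes $c$, and $d\to b$ otherwise. So the excess is $k$, and there are $2^k$ optimal networks with different adjacencies. $\square$

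### A.2 Proof of Theorem 4.2

BCCs in this section are taken in $L$, while "adjacent" refers to $M$ unless stated otherwise. For an ancestral set $A$, the BCCs of $L[A]$ are the nonempty sets $A\cap T_J$ with $J\in\pi(A)$, together with the singletons $\{a\}$ with $H(a)=\emptyset$. This follows directly from the definition of $\pi(A)$.

**Lemma A.5.** *Suppose that $\sigma$ starts with the set $A$ and that $v$ is free for $A$. Move $v$ directly after $A$ to obtain $\sigma'$. Then every adjacency of $D_{\sigma'}$ is an adjacency of $D_\sigma$.*

*Proof.* As $v$ is available, $\sigma'$ is an ordering. By Lemma A.1(b), the parent set of $v$ can only shrink, and if $H(v)=\emptyset$ nothing changes. So let $\emptyset\ne H(v)\subseteq J\in\pi(A)$, and consider a node $y$ that $v$ has passed. Put $B=\sigma[y]$, and let $J'\supseteq J$ be a block of $\pi(B)$.

We have $\pi(B\cup\{v\})=\pi(B)$. Thus the BCC of $y$ changes only if it is $K=B\cap T_{J'}$, and then it gains only $v$. In this case $y$ lies in the BCC of $v$ in $L[\sigma[v]]$, so $y$ and $v$ are already adjacent in $D_\sigma$.

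It remains to show that each $w\in Pa(v)$ lies in $\overline K$. Since $w\in A$, this is clear if $w\in T_J$ or $w\in R_J(A)$. Otherwise $w$ is adjacent to every node of $T_J\setminus A$. The set $B\setminus A$ contains some $x\in T_J$: if it did not, then $J'=J$, and $y$ itself would be such a node. Now $w$ is a parent of $x$ in $D_\sigma$, and the BCC of $x$ in $L[\sigma[x]]$ is contained in $K$. Hence $w\in\overline K$. $\square$

A family *shatters* a set $Z$ if every subset of $Z$ is the intersection of $Z$ with a member. By the Sauer–Shelah lemma, a family on $n$ elements that shatters no set of size greater than $d$ has at most $(n+1)^d$ members (Sauer, 1972).

**Lemma A.6.** *Let $(p(y))_{y\in K}$ be a finite family of finite sets. For a union $R$ of some of them, put*

$$\mathrm{cost}(R)=\sum_{y:\ p(y)\not\subseteq R}|R\setminus p(y)|.$$

*For all integers $r,c\ge0$, at most $(2c+1)^{2\sqrt c+1}$ such unions have size $r$ and cost at most $c$.*

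*Proof.* Let $\mathcal F$ be the family of these unions, and fix $R_0\in\mathcal F$. Let $Y$ be the set of $y$ such that $p(y)\not\subseteq R_0$ but $p(y)\subseteq R$ for some $R\in\mathcal F$. For such $y$ and $R$,

$$|p(y)\setminus R_0|\le|R\setminus R_0|=|R_0\setminus R|\le|R_0\setminus p(y)|.$$

So $U=\bigcup_{y\in Y}(p(y)\mathbin\triangle R_0)$ has at most $2\,\mathrm{cost}(R_0)\le2c$ elements.

Let $R\in\mathcal F\setminus\{R_0\}$. The set $R\setminus R_0$ is nonempty, and each of its elements lies in some $p(y)\subseteq R$ with $y\in Y$. For any such $y$ we also have $R_0\setminus R\subseteq R_0\setminus p(y)$. Hence all members of $\mathcal F$ agree outside $U$.

Suppose that $\mathcal F$ shatters $Z=\{w_1,\dots,w_d\}$. Some union meets $Z$ exactly in $w_i$, so there are distinct $y_i$ with $p(y_i)\cap Z=\{w_i\}$. Take $R\in\mathcal F$ with $|R\cap Z|=\lfloor d/2\rfloor$. Each $y_i$ with $w_i\notin R$ contributes at least $\lfloor d/2\rfloor$ to its cost. Thus $\lfloor d^2/4\rfloor\le c$, and $d\le2\sqrt c+1$. Now apply the Sauer–Shelah lemma on $U$. $\square$

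We next count the states. Fix $q\ge k$ and a partition $\pi$ that equals $\pi(A)$ for some ancestral $A$. Let $\mathcal A$ be the family of closed $q$-light ancestral sets with $\pi(A)=\pi$. Let $W$ be the union of all ancestral sets with $\pi(A)=\pi$. Then $W$ is ancestral and $\pi(W)=\pi$. For $J\in\pi$, put $K_J=W\cap T_J$. Call $J$ *active* for $A$ if some node of $K_J$ is available for $A$. We need two facts.

**(F1)** *If $A\in\mathcal A$, and $w\in R_J(A)$ is not adjacent to $y\in T_J\setminus A$, then $\{w,y\}\in\Phi(A)$.*

Take an ordering with $\sigma[y]=A\cup an(y)$. The BCC of $y$ in this prefix contains $A\cap T_J$, so $w$ is a parent of $y$ in $D_\sigma$. Lemma A.1(a) supplies the required path.

**(F2)** *If $y\in K_J$ is adjacent to $w\in W\setminus T_J$, and $w$ precedes $y$ in some ordering, then $w\in p_J(y)$.*

The edge is not $y\to w$. If it were $w\leftrightarrow y$, Lemma A.1(e) would put $w$ in the BCC $K_J$ of $L[W]$.

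For $A\in\mathcal A$, define $c_J(A)=\sum_{y\in K_J\setminus A}|R_J(A)\setminus p_J(y)|$. The sets $K_J$ are disjoint, so (F1) and (F2) give

$$\sum_{J\in\pi}c_J(A)\le|\Phi(A)|\le q.\tag{4}$$

**Lemma A.7.** *A set $A\in\mathcal A$ is determined by its active blocks and by the sets $R_J(A)$ for those blocks.*

*Proof.* Suppose that $A$ and $A'$ have the same data and $A'\not\subseteq A$. Choose $v\in A'\setminus A$ with no proper ancestor in $A'\setminus A$. Then $v$ is available for $A$. If $H(v)=\emptyset$, it is free. Otherwise $H(v)\subseteq J$ and $v\in K_J$ for some $J\in\pi$. This block is active for $A$, so $p_J(v)\subseteq R_J(A')=R_J(A)$, and again $v$ is free. Since $A$ is closed, this is a contradiction. By symmetry, $A=A'$. $\square$

The following lemma is what keeps $N$ out of the count.

**Lemma A.8.** *Fix $J\in\pi$. As $A$ ranges over the members of $\mathcal A$ for which $J$ is active, $|R_J(A)|$ takes at most $5(q+1)^3$ values.*

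*Proof.* We drop the subscript $J$. Let $A_1,\dots,A_t$ be such sets, with $R_i=R(A_i)$ and $|R_{i+1}|>|R_i|+q$. It suffices to show that $t\le5(q+1)^2$.

If $y\in A_i\cap K$, then $p(y)\subseteq R_i$, so $|R_{i+1}\setminus p(y)|>q$. By (4), $y\in A_{i+1}$. Thus both $A_i\cap K$ and $R_i$ increase strictly with $i$. The sets $Y_i=K\cap(A_{i+1}\setminus A_i)$, for $i<t$, are nonempty and disjoint.

Fix an ordering $\sigma^*$ with $D_{\sigma^*}$ optimal. Let $X$ consist of the endpoints of the extra edges of $D_{\sigma^*}$ and of the pairs in $\Phi(A_1)$. Then $|X|\le4q$.

**Claim 1.** *If $x,y\in K\setminus A_1$, $x$ precedes $y$ in $\sigma^*$, and $y\notin X$, then $p(x)\subseteq p(y)$.*

Let $\rho$ be an ordering that lists $A_1$ first and the other nodes as in $\sigma^*$, so that $\rho[y]=A_1\cup\sigma^*[y]$. Since $J\in\pi(A_1)$, the nodes $x,y$ lie in one BCC of $L[\rho[y]]$. So all nodes of $p(x)$ are parents of $y$ in $D_\rho$. By (F2), it suffices to show that every parent of $y$ in $D_\rho$ is adjacent to $y$ in $M$.

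Suppose not. Among collider paths in $M[\rho[y]]$ from $y$ to a node not adjacent to $y$, choose a shortest one, say $y,u_1,\dots,u_\ell,w$. By minimality, each $u_i$ is adjacent to $y$. None is a child of $y$, because all precede $y$ in $\rho$. An edge $y\leftrightarrow u_i$ with $i\ge2$ would shorten the path. Hence $u_2,\dots,u_\ell\in Pa(y)$. If $u_1\in A_1$, then $\{y,w\}\in\Phi(A_1)$. If $u_1\in\sigma^*[y]$, then $\{y,w\}$ is an extra edge of $D_{\sigma^*}$ by Lemma A.1(a). Either way $y\in X$, a contradiction.

For $i<t$, let $x_i$ be the first node of $K\setminus A_i$ in $\sigma^*$.

**Claim 2.** *There are non-adjacent nodes $w_i\in p(x_i)\setminus R_i$ and $y_i\in T\setminus A_i$ such that $y_i\in X$ or $y_i\notin K$.*

*Case 1: $x_i$ is available for $A_i$.* We have $H(x_i)\subseteq J$, and $x_i$ is not free. So non-adjacent nodes $w_i\in p(x_i)\setminus R_i$ and $y_i\in T\setminus A_i$ exist. If $y_i\in K$, then $y_i$ follows $x_i$ in $\sigma^*$ and $w_i\notin p(y_i)$, so $y_i\in X$ by Claim 1.

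*Case 2: $x_i$ has a parent $w_i\notin A_i$.* This parent lies in $W$, and it is outside $K$ by the choice of $x_i$. Since $R_i\subseteq A_i$, we have $w_i\in p(x_i)\setminus R_i$. As $J$ is active, some $y_i\in K$ is available for $A_i$. It follows $x_i$ in $\sigma^*$, and $w_i\notin p(y_i)$. Claim 1 gives $y_i\in X$, and (F2) shows that $w_i,y_i$ are non-adjacent. This proves Claim 2.

Call $i<t$ *good* if $Y_i\not\subseteq X$. At most $4q$ indices are not good. For a good $i$, choose $y\in Y_i\setminus X$. Either $y=x_i$ or Claim 1 applies, so $p(x_i)\subseteq p(y)\subseteq R_{i+1}$. Hence $w_i\in R_{i+1}\setminus R_i$, and the nodes $w_i$ of good indices are distinct.

If $i$ is good and $y_i\notin K$, then $y_i\notin W$, so $y_i\notin A_t$. By (F1), $\{w_i,y_i\}\in\Phi(A_t)$. There are at most $q$ such indices.

For a fixed $y\in X$, consider the good indices with $y_i=y$, and let $j$ be the largest. Each smaller one has $w_i\in R_j$, so $\{w_i,y\}\in\Phi(A_j)$ by (F1). There are at most $q+1$ indices for this $y$.

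In total, $t-1\le4q+q+4q(q+1)$, which gives $t\le5(q+1)^2$. $\square$

**Lemma A.9.** *If $q\ge\max(k,s)$, there are at most $(2q+2)^{8\sqrt{sq}}$ closed $q$-light ancestral sets.*

*Proof.* If $s=0$, only $O$ is closed. Otherwise there are at most $s^s$ partitions $\pi$, each with at most $s$ blocks. For each block, specify whether it is active and specify $c_J=c_J(A)\in\{0,\dots,q\}$. For each active block, specify $|R_J(A)|$, in at most $5(q+1)^3$ ways by Lemma A.8.

Relative to the family $(p_J(y))_{y\in K_J}$, the union $R_J(A)$ has cost at most $c_J$, because $p_J(y)\not\subseteq R_J(A)$ implies $y\notin A$. Lemma A.6 leaves at most $(2q+1)^{2\sqrt{c_J}+1}$ choices for it. These data determine $A$ by Lemma A.7. By (4) and the Cauchy–Schwarz inequality, $\sum_J\sqrt{c_J}\le\sqrt{sq}$. Using $s\le q$, the total is at most

$$\bigl(10s(q+1)^4(2q+1)\bigr)^s(2q+1)^{2\sqrt{sq}}\le(2q+2)^{6s+2\sqrt{sq}}\le(2q+2)^{8\sqrt{sq}}.\qquad\square$$

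*Proof of Theorem 4.2.* We first show that, for $q\ge s$, Algorithm 2 returns an optimal network if $k\le q$ and answers "no" otherwise. The second statement follows from the test in line 4.

Suppose $k\le q$. By Lemma A.9, line 3 does not stop the search. Call a sequence of nodes *extendable* if it begins an ordering whose network is optimal. By Lemma A.5, appending a free node keeps a sequence extendable. An incomplete extendable sequence also stays extendable when a suitable available node is appended. By Lemma A.1(a), the node set of an extendable sequence is $q$-light. Starting from the empty sequence, these facts give a path to $O$ whose ordering is optimal. The weight of any path to $O$ is $\|D_\sigma\|$ minus the fixed contribution of CLOSE$(\emptyset)$. So a shortest path gives an optimal network.

For $q<s$ we use Algorithm 1 instead, noting that $2^q\le2^{\sqrt{sq}}$. For every $q$, we can thus decide whether $k\le q$, and find an optimal network if so, in time $(2q+2)^{O(\sqrt{sq})}N^{O(1)}$. Trying $q=0,1,\dots,k$ proves the first statement.

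To list all optimal networks, let $m$ be their number of edges and recurse as follows. If the current MAG has no bidirected edge, output it. Otherwise choose $u\leftrightarrow v$. By Lemmas A.1 and A.2, the optimal networks split, according to the direction of this edge, into the $m$-edge marginalized networks of $G+uv$ and those of $G+vu$. Enter a branch only if it has such a network. Each test has the same $s$ and a budget of at most $k$; a negative budget means that the branch is empty. The depth is at most $N^2$, and every branch entered leads to an output. This gives the stated delay. $\square$

### A.3 Proof of Proposition 5.1

(a) Chain Completion asks for the fewest edges to add to a bipartite graph with sides $P,Q$ so that the neighborhoods $\Gamma(y)$, $y\in Q$, are linearly ordered by inclusion. It is NP-hard (Yannakakis, 1981). Direct all edges from $P$ to $Q$, and add one removed parent of all nodes of $Q$. By Lemma A.1(b), an ordering that lists $Q$ as $y_1,\dots,y_n$ gives

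$$\binom n2+\sum_{i=1}^n|\Gamma(y_1)\cup\dots\cup\Gamma(y_i)|$$

edges. Every order of $Q$ occurs, and the minimum of the sum is the number of edges in a smallest chain completion.

(b) For each vertex $x$ of degree $d_x$, create nodes $a_x,b_x$ with a common removed parent, and give $a_x$ another $d_x+1$ retained parents of its own. For each edge $xy$, add $a_x\to b_y$ and $a_y\to b_x$. The result is a DAG whose nontrivial BCCs are the pairs $\{a_x,b_x\}$. By Lemma A.1(b), such a pair receives $3d_x+2$ edges if $b_x$ comes first, and $3d_x+3$ otherwise. Hence $\|D_\sigma\|=6e+2n+|Z|$, where $Z$ is the set of $x$ with $a_x$ before $b_x$.

The set $Z$ is a vertex cover, since an uncovered edge $xy$ would force $b_x<a_x<b_y<a_y<b_x$ in $\sigma$. Conversely, every vertex cover $Z$ arises from an ordering. List first the retained parents of all $a_x$, then $a_x$ for $x\in Z$, then $b_y$ for $y\notin Z$, then $a_y$ for $y\notin Z$, and finally $b_x$ for $x\in Z$. The optimum is therefore $6e+2n+\tau$. $\square$
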